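# Sharp Transfer of Significance Levels Between Graph Streams and Their Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changes in a stream of attributed graphs are often detected by embedding the graphs in a vector space and monitoring the embedded mean. Zambon, Alippi and Livi related the null distribution of this statistic to that of the Fréchet mean in graph space. Their bound requires a bilipschitz embedding and a distribution confined to a flat cone, and its error does not decrease with the window size $n$. We prove a comparison for every $n$ and every significance level $\alpha\le 1/10$, using only second moments. The level changes to $\alpha+4\alpha^2$, the additive error has order $\sqrt{\alpha/n}$, and thresholds change by a factor of order $\sqrt{\min\{\text{dimension},\log(1/\alpha)\}}$. Under the original hypotheses, each of these three losses is optimal up to an absolute constant. One direction of the comparison needs no condition on the support. The other holds, with a further factor, whenever the Fréchet function grows quadratically, and this condition is necessary for nondegenerate distributions. For prototype embeddings no bilipschitz hypothesis is needed.

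## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal G=\mathbb R^D/\Gamma$, $d$ | Graph space and alignment distance |
| $\zeta:\mathcal G\to\mathbb R^M$, $d'$ | Embedding and distance between embedded graphs |
| $Q$, $F$ | Laws of a graph $g$ and of $y=\zeta(g)$ |
| $\mathcal F_Q$, $\mathcal F_{\mathbf g}$ | Population and sample Fréchet functions |
| $\mu=\mu[Q]$, $\mu[\mathbf g]$ | Their minimisers |
| $\rho(g)$ | Distance $d(g,\mu)$ |
| $\sigma_Q^2$, $\sigma_F^2$ | $\mathbb E\rho^2$ and $\mathbb E\,d'(y,\mathbb Ey)^2$ |
| $\gamma(\alpha)$, $\gamma'(\alpha)$ | Level-$\alpha$ thresholds in the two domains |
| $\ell$, $\alpha^+$ | $\log(1/\alpha)$ and $\alpha+4\alpha^2$ |
| $a\wedge b$ | Minimum of $a$ and $b$ |
| $K$ | Absolute constant, which may change between occurrences |

## I. Introduction

Averaging graphs with non-identified vertices requires solving a multiple graph matching problem, so monitoring the mean of a graph stream directly is expensive. Zambon, Alippi and Livi [1] proposed to represent each graph by its distances to a few prototypes and to monitor the mean of the resulting vectors.

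This raises a calibration question. A threshold and a false alarm rate are chosen for the vectors, while the quantity of interest is the mean graph. The main theorem of [1] relates the two null distributions. Here we determine how tight such a relation can be and which hypotheses it needs.

### A. Problem formulation

An attributed graph of bounded order is represented by its array of attributes $x\in\mathbb R^D$, up to relabelling of the vertices [3]. Relabellings form a finite group $\Gamma$ of orthogonal maps. Writing $[x]$ for the orbit of $x$, the alignment distance is
$$d([x],[z])=\min_{h\in\Gamma}|hx-z| .$$
We allow $\Gamma$ to be any finite orthogonal group.

Let $\mathbf g=(g_1,\dots,g_n)$ be i.i.d. with law $Q$, and let a bar denote an average over this window. Set $\mathcal F_Q(f)=\mathbb E\,d(g,f)^2$ and $\mathcal F_{\mathbf g}(f)=\frac1n\sum_i d(g_i,f)^2$. Fix a minimiser $\mu$ of $\mathcal F_Q$ and any measurable choice $\mu[\mathbf g]$ of a minimiser of $\mathcal F_{\mathbf g}$. The statistics to be compared are
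$$X=d(\mu,\mu[\mathbf g]),\qquad Y=d'(\mathbb Ey,\bar y).$$
Their distribution functions are $\Psi$ and $\Upsilon$. The corresponding thresholds, which depend on $n$, are
$$\gamma(\alpha)=\min\{t:\Psi(t)\ge1-\alpha\},\qquad \gamma'(\alpha)=\min\{t:\Upsilon(t)\ge1-\alpha\}.$$

Suppose that $\zeta$ is bilipschitz with constants $c,C$ and that $Q$ is supported in a narrow cone. Proposition 1 of [1] states that
$$p_\delta\,\Upsilon(t/C-b_\delta)\le\Psi(t)\le p_\delta^{-1}\,\Upsilon(t/c+b_\delta).\tag{1}$$
For Euclidean $d'$, the constants given there are $p_\delta=1-v_2/\delta$ and $b_\delta^2=(v_2+\delta)/2$, where $v_2\ge\sigma_F^2/2$ does not depend on $n$.

Transferring a level $\alpha$ to a level of the same order requires $1-p_\delta=O(\alpha)$. Then $b_\delta$ is at least of order $\sigma_F/\sqrt\alpha$. Chebyshev's inequality, however, gives
$$\gamma'(\alpha)\le\sigma_F/\sqrt{n\alpha}.\tag{2}$$
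The error in (1) is thus at least of order $\sqrt n$ times the threshold being transferred.

### B. Contribution and paper organization

The contributions are the following.

- A comparison of $\gamma$ and $\gamma'$ for all window sizes and all levels $\alpha\le1/10$. Its additive error has order $\sqrt{\alpha/n}$ in place of $1/\sqrt\alpha$, and disappears for large $n$.
- Examples showing that, under the hypotheses of [1], the additive error, the change of level and the multiplicative factor all have optimal order.
- The removal of the cone condition in one direction. In the other direction it is replaced by a condition that is necessary and sufficient for nondegenerate distributions.
- The removal of the bilipschitz hypothesis for the prototype embedding.

Section II discusses earlier work. Section III states the main results, which are proved in Appendix B using the classical inequalities of Appendix A. Section IV verifies the hypotheses in concrete settings, with proofs in Appendix C. Section V establishes sharpness, and Section VI concludes.

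## II. Related work

The closest successor of (1) is [2, Prop. 1]. It drops the bilipschitz hypothesis and assumes instead that the two statistics differ by at most $\lambda$ with probability $q$. Its conclusion again has an additive shift $\lambda$ and a fixed factor $q$, and it retains the support condition. Bilipschitz embeddings of $\mathbb R^D/\Gamma$ have since been constructed by max filtering [5]–[7]. Those works concern distances between individual points, and their embeddings can be used in our results.

Limit theorems for means of unlabelled networks are given in [8]. Deviation bounds for Fréchet means under a growth condition, or variance inequality, appear in [9]–[11]. Dimension-free rates under extendibility of geodesics appear in [12], and confidence sets for nonunique means in [13]. We borrow the use of a variance inequality and chaining from this literature. Its deviation bounds are expressed through a diameter, moments or a tail assumption. We need bounds in terms of the actual quantile of another statistic, however irregular its tail.

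On the circle, sample Fréchet means can fluctuate more than Euclidean means, both asymptotically [14] and in finite samples [15]. Lemma 1(b) is a samplewise form of this effect. Its ingredients are known: means are averages of aligned representatives [4, Thm. 3.1], and Fréchet functions grow at most quadratically in nonnegative curvature [9, Sec. 3.2]. The uniqueness in Lemma 1(a) is analogous to [16].

Hitczenko and Montgomery-Smith [17] describe tails of independent sums by truncating the summands and passing to moments of order $\log(1/\alpha)$. We follow this strategy, including its use of the Hoffmann-Jørgensen stopping argument. Their estimates allow constant factors in the level, whereas Lemma 2 preserves the level to first order.

## III. Comparing tests in the two domains

### A. The proposed approach

*1) Alignment.* Fix a representative $m$ of $\mu$. Let $x=x(g)$ be a representative of $g$ nearest to $m$, with ties broken lexicographically, so that $|x-m|=\rho$. The Euclidean statistic $|\bar x-m|$ bounds $X$ from below. To bound $X$ from above we use the functions
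$$\varphi_{s,u}(g)=\frac{\rho(g)^2+s^2-d(g,[m+su])^2}{2s},\qquad s>0,\quad |u|=1.\tag{3}$$
By the triangle inequality, $|\varphi_{s,u}|\le\rho$ whenever $d([m+su],\mu)=s$.

*2) Truncation.* A single tail bound at level $\alpha$ determines a set $A$ of typical graphs. Conditioning on $A$ turns that tail bound into a bound on a high moment. We write $\mathbb P_A$, $\mathbb E_A$ and $\|\cdot\|_{p,A}$ for probability, expectation and $L^p$ norm when all graphs are drawn independently from $Q(\cdot\mid A)$.

*3) Symmetrisation.* With random signs attached to the summands, moments can be compared through the lengths of the summands alone. Below, $\varepsilon_i$ are independent uniform signs, and a prime on a random variable denotes an independent copy.

### B. Theoretical results

We establish three claims.

- **(C1)** A threshold in the graph domain yields one in the embedding domain at almost the same level.
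- **(C2)** The converse holds when the support is flat or the Fréchet function grows quadratically.
- **(C3)** For nondegenerate distributions, the converse fails without quadratic growth.

The first assumption is in force throughout.

- **(A1)** The map $\zeta$ is measurable, $\sigma_Q$ and $\sigma_F$ are finite, and $d'$ comes from an inner product.

This includes the Mahalanobis distance used in [1]. After a linear change of coordinates, $d'(y,y')=|y-y'|$. By John's theorem, an arbitrary norm costs at most a further factor $\sqrt M$.

The remaining hypotheses of [1] are used only where indicated.

- **(A2)** The law $Q$ is carried by the image of a convex set $U\subset\mathbb R^D$ on which $z\mapsto[z]$ is an isometry, and the population and sample means are unique. This is what the cone condition provides; see [2, Sec. III-C] and [3].
- **(A3a)** $d(g,f)\ge c\,|\zeta(g)-\zeta(f)|$ on the support of $Q$.
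- **(A3b)** $d(g,f)\le C\,|\zeta(g)-\zeta(f)|$ on the support of $Q$.

We introduce the following replacements for (A2) and (A3b).

- **(B2)** The growth constant
$$\kappa:=\inf_{f\ne\mu}\frac{\mathcal F_Q(f)-\mathcal F_Q(\mu)}{d(f,\mu)^2}$$
is positive.
- **(B3)** $\rho(g)\le C_0\int|\zeta(g)-\zeta(f)|\,dQ(f)$ for $Q$-almost every $g$.

Condition (B2) does not confine the support: for every $Q$, moving a fraction $\eta$ of the mass to $\mu$ gives a law with $\kappa\ge\eta$. Condition (B3) does not require injectivity. By part (c) of the next lemma, (A3b) implies (B3) with $C_0=2C$.

**Lemma 1.**

(a) $\mathbb Ex=m$, the representative nearest to $m$ is almost surely unique, and $\kappa\le1$.

(b) For every sample,
$$|\bar x-m|^2\le\mathcal F_{\mathbf g}(\mu)-\mathcal F_{\mathbf g}(\mu[\mathbf g])\le X^2 .$$

(c) $X\le2\bar\rho$, and $\rho(g)\le2\int d(g,f)\,dQ(f)$ for every $g$.

(d) Under (A2), almost surely $X=|\bar x-m|$ and $|x-x'|=d(g,g')$.

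From now on $0<\alpha\le1/10$, and $p$ is the smallest even integer with $p\ge\ell$. Since $\ell>2$, we have $p\le2\ell$. The next lemma performs the truncation.

**Lemma 2.** Let $\xi=\xi(g)$ be a random vector with $\mathbb P(|\bar\xi-v|>t)\le\alpha$ for some vector $v$ and some $t\ge0$. There is a set $A\subset\mathcal G$ such that
$$nQ(A^c)\le\alpha+3\alpha^2,\qquad \Big\|\frac1n\sum_i\varepsilon_i(\xi_i-\xi_i')\Big\|_{p,A}\le42\,t .$$

Two further lemmas compare sums with random signs.

**Lemma 3.** For fixed $a_1,\dots,a_n\in\mathbb R^k$,
$$\Big(\sum_i|a_i|^2\Big)^{1/2}\le\Big\|\sum_i\varepsilon_ia_i\Big\|_p\le\Big\|\sum_i\varepsilon_i|a_i|\Big\|_p\le2\sqrt{k\wedge\ell}\,\Big\|\sum_i\varepsilon_ia_i\Big\|_p .$$
The third expression is nondecreasing in each $|a_i|$.

Define
$$D_*=\min\{D,\ \log(e|\Gamma|)\log^2(eD)\},\qquad \mathcal N(a)=\sqrt{D_*}\,|a|+\Big\|\sum_i\varepsilon_ia_i\Big\|_p\quad(a\in\mathbb R^n).$$
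The function $\mathcal N$ is a norm, and it is monotone on vectors with nonnegative entries.

**Lemma 4.** Fix graphs $g_1,\dots,g_n$ and $T>0$, and let $H_i=\rho(g_i)+2T$. Then
$$\Big\|\sup_{0<s\le T,\ |u|=1}\Big|\sum_i\varepsilon_i\varphi_{s,u}(g_i)\Big|\Big\|_p\le K\,\mathcal N(H).$$

Claims (C1) and (C2) are made precise by our main result.

**Proposition 1.** For every $n\ge1$ and $0<\alpha\le1/10$, with $\alpha^+=\alpha+4\alpha^2$, the following hold.

(i) Under (A3a),
$$c\,\gamma'(\alpha^+)\le K\sqrt{D\wedge\ell}\;\gamma(\alpha)+2\sigma_Q\sqrt{\alpha/n}.$$

(ii) Under (A2) and (A3b),
$$\gamma(\alpha^+)\le KC\sqrt{M\wedge\ell}\;\gamma'(\alpha)+2\sigma_Q\sqrt{\alpha/n}.$$

(iii) Under (B2) and (B3),
$$\gamma(\alpha^+)\le\frac{KC_0}{\kappa}\sqrt{D_*+(M\wedge\ell)}\;\Big(\gamma'(\alpha)+\sigma_F\sqrt{\alpha/n}\Big).$$

(iv) The terms containing $\sqrt{\alpha/n}$ can be deleted for $n\ge n_0$, where $n_0$ depends on $Q$ and $\zeta$ but not on $\alpha$. If the fourth moments are finite and nonzero, one can take
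$$n_0=\max\big\{\mathbb E\rho^4/\sigma_Q^4,\ \mathbb E|y-\mathbb Ey|^4/\sigma_F^4\big\}.$$

Parts (i) and (ii) cover the hypotheses of (1). Part (i) does not even require the means to be unique.

To express the result through distribution functions, assume (A3a), (B2), (B3) and $n\ge n_0$. With $L=K\sqrt D/c$ and $L'=KC_0\sqrt{D+M}/\kappa$, we obtain
$$
\begin{aligned}
1-\Upsilon(Lt)&\le(1-\Psi(t))+4(1-\Psi(t))^2&&\text{if }\Psi(t)\ge0.9,\\
1-\Psi(L't)&\le(1-\Upsilon(t))+4(1-\Upsilon(t))^2&&\text{if }\Upsilon(t)\ge0.9 .
\end{aligned}
$$
For a fixed threshold and independent windows, the nominal average run length is the reciprocal of the level. Since $1/\alpha^+\ge1/\alpha-4$, a transfer lowers the guaranteed run length by at most four windows.

The form of the inequality matters. Under (A2), (A3a) and (A3b), Lemma 1 gives $\mathbb EX^2=\sigma_Q^2/n\le C^2\sigma_F^2/n$. For $b=\sigma_F/\sqrt{n(1-p_\delta)}$, Chebyshev's inequality gives $\Upsilon(b)\ge p_\delta$ and $\Psi(Cb)\ge p_\delta$. These two separate bounds already imply (1) with the vanishing shift $b$, without comparing the tails at all.

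Claim (C3) is the following statement.

**Proposition 2.** Suppose that $\mu[Q]$ is unique and that $x$ has nonsingular covariance. If $\kappa=0$, then for every embedding, every $\alpha$ and every $\beta\in(0,1/2)$,
$$\sup_n\sqrt n\,\gamma'(\alpha)<\infty,\qquad\limsup_{n\to\infty}\sqrt n\,\gamma(\beta)=\infty .$$

For such distributions and any embedding satisfying (B3), Propositions 1 and 2 give a dichotomy. If $\kappa>0$, a bound $\gamma(\alpha^+)\le L'\gamma'(\alpha)$ holds for all large $n$, simultaneously at all levels $\alpha\le1/10$. If $\kappa=0$, no constant $L'$ achieves this at any one of these levels.

## IV. Instances of the comparison

### A. The dissimilarity representation

The embedding of [1] is $\zeta(g)=(d(g,r_1),\dots,d(g,r_M))$ for prototypes $r_1,\dots,r_M$. When $D\ge2$, it is never bilipschitz on all of $\mathcal G$. Indeed, take unit vectors $u,v$ in different orbits and let $s\to\infty$. The distance $d([su],[sv])$ diverges, while the $j$-th coordinates of both images stay within $d(r_j,[0])$ of $s$.

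By contrast, our conditions hold unless the embedded stream is constant.

**Lemma 5.** With Euclidean $d'$, the dissimilarity representation satisfies (A3a) with $c=M^{-1/2}$. If $F$ is not a point mass, it satisfies (B3) with
$$C_0=1+\frac{2\sigma_Q+4\min_jd(\mu,r_j)}{\mathbb E|y-y'|}.$$

In particular, a single prototype suffices, provided its distance to $g$ is not almost surely constant. Passing to a Mahalanobis distance only changes $c$ and $C_0$.

### B. A special case: finitely many graphs

Graphs of bounded order with finitely many attribute values have finitely supported laws. So do streams obtained by resampling a database. Write $Q=\sum_jw_j\delta_{[v_j]}$, and consider the finite set
$$\mathcal C=\Big\{\sum_jw_jh_jv_j:\ h_j\in\Gamma\Big\}.$$

**Lemma 6.** The Fréchet means of $Q$ are the orbits of the elements of $\mathcal C$ of largest norm. If the mean is unique, then
$$\kappa\ge\frac{\Delta}{\Delta+4|m|^2},$$
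where $\Delta$ is the smallest positive value of $|m|^2-|a|^2$ over $a\in\mathcal C$. If there is no positive value, then $\kappa=1$.

For these streams and any nonconstant dissimilarity representation, both directions of the comparison therefore hold as soon as the mean is unique.

## V. Sharpness of the bounds

The first two examples have trivial $\Gamma$ and globally bilipschitz embeddings, so they satisfy (A2), (A3a) and (A3b). Their supports are finite. After scaling, they can also be placed in a Euclidean ball around an asymmetric graph.

### A. The multiplicative factor

Let $u$ be uniform on $\{\pm e_j,\pm2e_j:1\le j\le k\}\subset\mathbb R^k$. Take $x=(u,0)$ and $\zeta(u,s)=(u,s+|u|)$, so that $D=M=k+1$. Both $\zeta$ and its inverse are 2-Lipschitz.

The covariance of $u$ is $\frac5{2k}I$, and the variance of $|u|$ is $1/4$. The central limit theorem and Gaussian tail bounds give
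$$\lim_n\sqrt n\,\gamma(\alpha)\le\sqrt{5/2}\,\big(1+\sqrt{2\ell/k}\big),\qquad\lim_n\sqrt n\,\gamma'(\alpha^+)\ge\sqrt\ell/K .$$
Hence the factor $\sqrt{D\wedge\ell}$ in (i) is optimal, even if an additive term of order $\sigma_Q/\sqrt n$ is allowed. Exchanging $x$ and $y$ proves the same for (ii).

### B. The additive term and the level

Fix $n\ge2$ and $0<\lambda\le1/10$. Let $x=\pm1$ with probability $\lambda/(2n)$ each, and $x=0$ otherwise. Take $\zeta(x)=2x+|x|$. If $N_\pm$ count the values $\pm1$ in a window, then
$$nX=|N_+-N_-|,\qquad nY=|3N_+-N_--\lambda| .$$
Set $\alpha=\mathbb P(X>0)\le\lambda$. Then $\gamma(\alpha)=0$, while always $Y\ge\lambda/n\ge\sigma_Q\sqrt{\alpha/n}$. The additive term in (i) therefore has optimal order.

Moreover, $Y\ge0.9/n$ whenever $1\le N_++N_-\le3$. This event has probability at least
$$\alpha+\mathbb P(N_+=N_-=1)-\frac{\lambda^4}{24}\ \ge\ \alpha+\frac{\lambda^2(1-\lambda)}8-\frac{\lambda^4}{24}\ >\ \alpha+\frac{\alpha^2}{10}.$$
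Letting $\lambda\to0$ shows that (i) fails with $\alpha+\alpha^2/10$ in place of $\alpha^+$, whatever the absolute constants. Exchanging $x$ and $y$ treats (ii).

### C. The growth constant

In $\mathbb R^2/\{\pm I\}$, take unit vectors $v_1,v_2,v_3$ with sum zero. Give them weights $w=(\frac13+2\delta,\frac13-\delta,\frac13-\delta)$, where $\delta=1/(10\sqrt n)$.

Up to sign, $\mathcal C$ consists of $a_0=\sum_jw_jv_j$ and the three points $a_j=2w_jv_j-a_0$. For weights near $1/3$, the point $a_0$ is near $0$ and $a_j$ is near $\frac23v_j$. Also $|a_1|^2-|a_2|^2=2w_3(w_1-w_2)$, and similarly for the other pairs. Lemma 6, together with evaluation of $\mathcal F_Q$ at $[a_2]$, shows that $\kappa$ has order $\delta$.

By the central limit theorem, $[v_2]$ is observed more often than $[v_1]$ with limiting probability greater than $1/3$. On this event, Lemma 6 applied to the empirical weights gives $X=2/3+o_{\mathbb P}(1)$. Thus $\gamma(\alpha^+)\ge1/2$ for large $n$.

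With the single prototype $[v_1]$, (B3) holds with $C_0=6$. For fixed $\alpha$, the last factor in (iii) is $O(n^{-1/2})=O(\kappa)$ by (2). The order $1/\kappa$ is therefore optimal.

The case $\kappa=0$ of Proposition 2 occurs in the same space, in analogy with [14]. Let $g=[e^{i\theta}]$, where $\theta$ has density $\frac1\pi(1+\frac25\cos2\theta+\frac12\cos4\theta)$ on $[0,\pi)$. The Fourier series of $|\cos|$ gives
$$\mathcal F_Q([se^{i\vartheta}])=1+s^2-2s\,\frac{33-8\sin^4\vartheta}{15\pi}.$$
The mean is unique and the covariance is nonsingular, but the growth in $\vartheta$ is quartic.

### D. The term $D_*$ cannot be deleted

We use a quotient of a cube by a binary code, a type of space studied in [21]. Let $n\ge2$ and $J=100n$. Consider the incidence graph between $\{1,\dots,J\}$ and its $n$-element subsets, and index the coordinates of $\mathbb R^D$ by its edges. Then $\log D\le Kn$. Let $\Gamma$ consist of the sign changes on edge sets with all degrees even.

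For each vertex $i$, choose a path from a fixed root to $i$. Let $z_i$ equal $-\frac12$ on that path and $\frac12$ elsewhere. Then $d([z_i],[z_S])\le1$ whenever $i\in S$. Let $Q_0$ be uniform on $[z_1],\dots,[z_J]$.

Choose arbitrary representatives of these $J$ orbits. The squared distance between the $i$-th and the $j$-th is the size of an edge set whose odd-degree vertices are $i$ and $j$. It is thus a positive even integer. Call the pair *close* if it equals $2$. The edge set is then $\{iS,jS\}$ for some $S$, and every index close to both $i$ and $j$ belongs to $S$.

If $E$ is the number of close pairs, summing the degrees of their endpoints gives $4E^2/J\le E(J+n)$. The variance of the representatives is therefore at least
$$\frac{4J(J-1)-4E}{2J^2}\ge1.475 .$$
Hence $\min\mathcal F_{Q_0}\ge1.475$.

Let $\mu$ be a mean of $Q_0$ and put $Q=0.99\,Q_0+0.01\,\delta_\mu$. Then $\kappa\ge0.01$. The atoms of $Q_0$ are at mutual distance $\sqrt2$, so $\rho\le2\sqrt2$ on the support by Lemma 1(c).

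Given a window, choose $S$ containing all the sampled indices. The law of large numbers gives
$$\mathcal F_{\mathbf g}(\mu)\ge1.46-o_{\mathbb P}(1),\qquad\mathcal F_{\mathbf g}([z_S])\le1.16+o_{\mathbb P}(1).$$
By Lemma 1(b), $X\ge1/2$ with probability tending to one.

Finally, let $\zeta$ take the values $\pm1$, each on half of the atoms of $Q_0$. Then $M=1$, $\sigma_F\le1$ and (B3) holds with $C_0=3$. By (2), any replacement for $\sqrt{D_*}$ that is valid for all finite $\Gamma$ must be at least of order $\sqrt{\log D}$ on these spaces.

## VI. Conclusions

Significance levels can be transferred between a graph space and an embedding with only a second-order change of level. Under the hypotheses of [1], we determined the optimal order of every loss in the transfer. Beyond those hypotheses, a Lipschitz embedding suffices in one direction, and quadratic growth of the Fréchet function governs the other.

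We have not optimised the absolute constants. The best replacement for $D_*$ in (iii), between $\log D$ and $D_*$, remains open. Like (1), our results compare null distributions. They do not assert that the two tests raise alarms on the same windows.

## Appendix A. Classical inequalities

We use the following results, all found in [18] unless otherwise indicated. Here $p\ge2$. For $\mathcal T\subset\mathbb R^n$, write $Z_{\mathcal T}=\sup_{a\in\mathcal T}|\sum_i\varepsilon_ia_i|$.

**(T1) Lévy.** Partial sums $S_k$ of independent symmetric vectors satisfy $\mathbb P(\max_{k\le n}|S_k|>t)\le2\,\mathbb P(|S_n|>t)$.

**(T2) Khintchine.** For a vector $\theta$ of independent uniform signs, $\|\langle a,\theta\rangle\|_p\le\sqrt p\,|a|$. Moreover, $|a|\le\sqrt2\,\mathbb E|\langle a,\theta\rangle|$ [19].

**(T3) Symmetrisation.** For i.i.d. $g_i$ and a countable class of functions,
$$\Big\|\sup_\varphi\Big|\sum_i(\varphi(g_i)-\mathbb E\varphi)\Big|\Big\|_p\le2\,\Big\|\sup_\varphi\Big|\sum_i\varepsilon_i\varphi(g_i)\Big|\Big\|_p .$$
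Suprema over the functions (3) reduce to countable ones by continuity.

**(T4) Dudley.** If $\mathcal T$ lies in the centred ball of radius $R$ and has Euclidean covering numbers $N(\eta)$, then $\mathbb EZ_{\mathcal T}\le K\int_0^R\sqrt{\log(2N(\eta))}\,d\eta$.

**(T5) Dual Sudakov.** Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^D$ and $G$ a standard Gaussian vector. The Euclidean unit sphere has an $\eta$-net for $\|\cdot\|_*$ with at most $\exp(K\eta^{-2}\mathbb E\|G\|_*^2)$ points.

**(T6) Dilworth and Montgomery-Smith [20].** For bounded $\mathcal T$,
$$\|Z_{\mathcal T}\|_p\le K\Big(\mathbb EZ_{\mathcal T}+\sup_{a\in\mathcal T}\Big\|\sum_i\varepsilon_ia_i\Big\|_p\Big).$$

## Appendix B. Proofs of Section III

### A. Proof of Lemma 1

**1.** Let $P$ be $Q$ or an empirical law, and let $z\in\mathbb R^D$. Choose measurably a representative $x_z(g)$ nearest to $z$, and let $e_z$ be its mean under $P$. For every $w$,
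$$\mathcal F_P([w])\le\int|x_z-w|^2\,dP=\mathcal F_P([z])+|w-e_z|^2-|z-e_z|^2 .\tag{4}$$
If $[z]$ minimises $\mathcal F_P$, the choice $w=e_z$ forces $e_z=z$. Minimising (4) over the representatives $w$ of a graph $f$ then gives
$$\mathcal F_P(f)\le\mathcal F_P([z])+d(f,[z])^2 .\tag{5}$$

**2.** Taking $P=Q$ and $z=m$ proves $\mathbb Ex=m$ and $\kappa\le1$. Among the nearest representatives, choose one maximising the $j$-th coordinate and one minimising it. Both choices have mean $m$, so their $j$-th coordinates agree almost surely. This holds for every $j$, which proves (a).

**3.** Let $P$ be the empirical law. Inequality (4) with $z=m$ and $w=\bar x$ gives the first inequality in (b). Inequality (5) with $[z]=\mu[\mathbf g]$ and $f=\mu$ gives the second.

**4.** Let $\nu$ minimise $\mathcal F_P$ and put $s=d(f,\nu)$. Since $d(g,\nu)^2\ge(s-d(g,f))^2$,
$$0\ge\mathcal F_P(\nu)-\mathcal F_P(f)\ge s^2-2s\int d(g,f)\,dP(g).$$
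Thus $s\le2\int d(g,f)\,dP(g)$. Both assertions of (c) are special cases.

**5.** Under (A2), let $u(g)\in U$ represent $g$, and let $e\in U$ be its mean under $P$. For every $z$,
$$\mathcal F_P([z])\ge\tfrac12\iint|x_z(g)-x_z(f)|^2\,dP\,dP\ge\tfrac12\iint d(g,f)^2\,dP\,dP=\mathcal F_P([e]).$$
So $[e]$ is the Fréchet mean of $P$. After moving $U$ by an element of $\Gamma$, we have $m=\mathbb Eu$. By (a), $x=u$ almost surely, and (d) follows. ∎

### B. Proof of Lemma 2

**1.** Put $\tau=nt$. By Fubini's theorem, there is a vector $\xi_0$ such that the events
$$E_i=\Big\{\Big|\xi_0+\sum_{j\ne i}\xi_j-nv\Big|\le\tau\Big\}$$
have a common probability $\theta\ge1-\alpha$. Define $A=\{g:|\xi(g)-\xi_0|\le2\tau\}$ and $\lambda=nQ(A^c)$.

**2.** Let $N$ count the indices $i$ for which $E_i$ occurs and $g_i\notin A$. If $N>0$, the triangle inequality gives $|\bar\xi-v|>t$. Hence $\mathbb P(N>0)\le\alpha$.

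Since $E_i$ is independent of $g_i$, we have $\mathbb EN=\lambda\theta$. Discarding the events $E_i$ in the cross terms gives $\mathbb EN^2\le\lambda\theta+\lambda^2$. By Cauchy–Schwarz, $(\lambda\theta)^2\le\alpha(\lambda\theta+\lambda^2)$. Therefore
$$\lambda\le\frac\alpha{\theta-\alpha/\theta}\le\frac\alpha{1-19\alpha/9}\le\alpha+3\alpha^2 .$$

**3.** The whole window lies in $A$ with probability at least $1-\lambda\ge0.87$. Thus $\mathbb P_A(|\bar\xi-v|>t)\le1.15\,\alpha$. Let $S_k=\sum_{i\le k}(\xi_i-\xi_i')$ and $S^*=\max_k|S_k|$. By (T1),
$$\mathbb P_A(S^*>2\tau)\le2\,\mathbb P_A(|S_n|>2\tau)\le4.6\,\alpha\le\alpha^{1/3}.$$

**4.** Under $\mathbb P_A$, the increments of $S_k$ have norm at most $4\tau$. At the first time that $|S_k|>6j\tau$, we therefore have $|S_k|\le6j\tau+4\tau$. Exceeding $6(j+1)\tau$ then requires a further displacement greater than $2\tau$. Independence and induction give
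$$\mathbb P_A(S^*>6j\tau)\le\alpha^{j/3},\qquad j=0,1,\dots$$
Consequently $\mathbb P_A(|S_n|>6\tau(1+s))\le e^{-\ell s/3}$ for all $s\ge0$. Comparison with an exponential variable yields
$$\|S_n\|_{p,A}\le6\tau(1+3p/\ell)\le42\,\tau .$$
The increments are symmetric, so inserting the signs $\varepsilon_i$ does not change the law of $S_n$. ∎

### C. Proof of Lemma 3

**1.** Let $S=\sum_i\varepsilon_ia_i$. The first inequality is $\|S\|_2\le\|S\|_p$. Next, expand
$$\mathbb E|S|^p=\mathbb E\Big(\sum_{i,j}\varepsilon_i\varepsilon_j\langle a_i,a_j\rangle\Big)^{p/2}.$$
Every product of signs has expectation $0$ or $1$. Replacing $\langle a_i,a_j\rangle$ by $|a_i||a_j|$ thus gives an upper bound, which is a polynomial in the $|a_i|$ with nonnegative coefficients. This proves the second inequality and the monotonicity.

**2.** Let $\theta$ be uniform on $\{\pm1\}^k$, independently of the $\varepsilon_i$. By (T2), monotonicity and Minkowski's inequality,
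$$\Big\|\sum_i\varepsilon_i|a_i|\Big\|_p\le\sqrt2\,\mathbb E_\theta\big(\mathbb E_\varepsilon|\langle S,\theta\rangle|^p\big)^{1/p}\le\sqrt2\,\big(\mathbb E_\varepsilon\mathbb E_\theta|\langle S,\theta\rangle|^p\big)^{1/p}.$$
By (T2) and $|\theta|=\sqrt k$, the last expression is at most $\sqrt{2(k\wedge p)}\,\|S\|_p$. Now use $p\le2\ell$. ∎

### D. Proof of Lemma 4

**1.** Write $\rho_i=\rho(g_i)$ and
$$W_i=\{hx_i-m:\ h\in\Gamma,\ |hx_i-m|\le H_i\}.$$
A representative of $g_i$ nearest to $m+su$ lies within $\rho_i+s$ of that point, and hence within $\rho_i+2s$ of $m$. For $s\le T$, expanding (3) gives
$$\varphi_{s,u}(g_i)=\max_{w\in W_i}\Big(\langle w,u\rangle-\frac{|w|^2-\rho_i^2}{2s}\Big).\tag{6}$$
Here $|w|\ge\rho_i$, with equality for $w=x_i-m$. Thus $\varphi_{s,u}(g_i)$ is nondecreasing in $s$ and lies in $[-H_i,H_i]$. Let $a(s,u)\in\mathbb R^n$ be the vector of these values, and let $\mathcal T$ be the set of all such vectors.

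**2.** Define the seminorm $\|v\|_*^2=\sum_i\max_{w\in W_i}\langle w,v\rangle^2$. By (6), $|a(s,u)-a(s,\tilde u)|\le\|u-\tilde u\|_*$.

We have $\|v\|_*\le|H||v|$. The usual bound for a maximum of $|\Gamma|$ Gaussian variables gives $\mathbb E\|G\|_*^2\le K|H|^2\log(e|\Gamma|)$. For $0<\eta\le1$, the volumetric bound and (T5) therefore provide an $\eta|H|$-net of the unit sphere for $\|\cdot\|_*$, of size $N_\eta$, with
$$\log N_\eta\le K\min\{D\log(3/\eta),\ \eta^{-2}\log(e|\Gamma|)\}.$$

**3.** Fix $u$ and let $\Theta(s)=\langle H,a(s,u)\rangle\in[-|H|^2,|H|^2]$. Monotonicity of the coordinates gives
$$|a(s,u)-a(\tilde s,u)|^2\le2\,|\Theta(s)-\Theta(\tilde s)| .$$
Dividing the range of $\Theta$ into intervals of length $\eta^2|H|^2/2$ covers this curve by at most $5\eta^{-2}$ balls of radius $\eta|H|$. Hence $\mathcal T$ is covered by $5\eta^{-2}N_\eta$ balls of radius $2\eta|H|$.

**4.** Apply (T4). The first bound on $N_\eta$ gives $\mathbb EZ_{\mathcal T}\le K\sqrt D\,|H|$. Using the first bound for $\eta<1/D$ and the second for $\eta\ge1/D$ gives
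$$\mathbb EZ_{\mathcal T}\le K\sqrt{\log(e|\Gamma|)}\,\log(eD)\,|H| .$$
Thus $\mathbb EZ_{\mathcal T}\le K\sqrt{D_*}\,|H|$. The lemma follows from (T6), since $|a_i|\le H_i$ on $\mathcal T$. ∎

### E. Proof of Proposition 1

**1.** Let $A$ be a set supplied by Lemma 2. Put $q=Q(A^c)$ and $\omega=\sqrt{q/(1-q)}$, so that $\omega\le2\sqrt{\alpha/n}$. For a square-integrable vector $\eta=\eta(g)$, Cauchy–Schwarz gives
$$|\mathbb E_A\eta-\mathbb E\eta|=\frac{\big|\mathbb E[(\eta-\mathbb E\eta)(\mathbf 1_A-Q(A))]\big|}{1-q}\le\omega\,\|\eta-\mathbb E\eta\|_2 .\tag{7}$$
For a nonnegative statistic $Z$ of the window, Markov's inequality gives
$$\mathbb P\big(Z>e^2\|Z\|_{p,A}\big)\le nq+e^{-2p}\le\alpha^+ .\tag{8}$$

**2.** Let $\xi\in\mathbb R^k$ and $\eta$ be square-integrable vector functions of $g$, with $|\eta-\eta'|\le|\xi-\xi'|$ almost surely. Suppose that $\mathbb P(|\bar\xi-\mathbb E\xi|>t)\le\alpha$, and apply Lemma 2 to $\xi$. Jensen's inequality and Lemma 3, applied conditionally on the graphs, give
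$$\|\bar\eta-\mathbb E_A\eta\|_{p,A}\le\Big\|\frac1n\sum_i\varepsilon_i(\eta_i-\eta_i')\Big\|_{p,A}\le\Big\|\frac1n\sum_i\varepsilon_i|\xi_i-\xi_i'|\Big\|_{p,A}\le84\sqrt{k\wedge\ell}\;t .$$
By (7) and (8), with probability at least $1-\alpha^+$,
$$|\bar\eta-\mathbb E\eta|\le84e^2\sqrt{k\wedge\ell}\;t+2\|\eta-\mathbb E\eta\|_2\sqrt{\alpha/n}.$$
Also $\|\eta-\mathbb E\eta\|_2\le\|\xi-\mathbb E\xi\|_2$, because a variance is half the mean squared distance between independent copies.

For (i), take $\xi=x$, $\eta=cy$ and $t=\gamma(\alpha)$. The required tail bound follows from Lemma 1(a) and (b), and $c|y-y'|\le d(g,g')\le|x-x'|$.

For (ii), take $\xi=Cy$, $\eta=x$ and $t=C\gamma'(\alpha)$, and use Lemma 1(d).

**3.** For (iii), apply Lemma 2 with $\xi=y$ and $t=\gamma'(\alpha)$. Set $T=4\,\mathbb E_A\rho$ and
$$Z_1=\sup_{0<s\le T,\ |u|=1}|\bar\varphi_{s,u}-\mathbb E_A\varphi_{s,u}|,\qquad Z_2=|\bar\rho-\mathbb E_A\rho| ,$$
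with $Z_1=0$ if $T=0$. We claim that every sample satisfies
$$\kappa X\le2Z_1+4Z_2+2\omega\sigma_Q .\tag{9}$$

If $X>T$, Lemma 1(c) gives $X\le T/2+2Z_2$. Hence $X\le4Z_2$, which suffices since $\kappa\le1$.

If $0<X\le T$, write $\mu[\mathbf g]=[m+Xu]$ with $|u|=1$, and let $\varphi=\varphi_{X,u}$. Optimality of the sample mean and (B2) give
$$X^2-2X\bar\varphi\le0,\qquad X^2-2X\int\varphi\,dQ\ge\kappa X^2 .$$
Subtracting, $\kappa X\le2(\bar\varphi-\int\varphi\,dQ)$. Since $|\varphi|\le\rho$, inequality (7) completes the proof of (9).

**4.** Let $\boldsymbol\rho=(\rho(g_i))_{i\le n}$. The vector $H$ of Lemma 4 is $\boldsymbol\rho+8\,\mathbb E_A\boldsymbol\rho$. By (T3), Lemma 4 and Jensen's inequality,
$$\|Z_1\|_{p,A}+\|Z_2\|_{p,A}\le\frac Kn\|\mathcal N(H)\|_{p,A}\le\frac{9K}n\|\mathcal N(\boldsymbol\rho)\|_{p,A}.\tag{10}$$

**5.** For a fixed vector $y$, let $\Lambda_A(y)=\int|y-\zeta(f)|\,dQ(f\mid A)$. Put $y_A=\mathbb E_A\zeta$. Then $|y-y_A|\le\Lambda_A(y)$, and (7) gives $\|\zeta-y_A\|_2^2\le(1+\omega^2)\sigma_F^2$. Hence
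$$\int_{A^c}|y-\zeta(f)|\,dQ(f)\le q\Lambda_A(y)+\sqrt{q(1+\omega^2)}\,\sigma_F=q\Lambda_A(y)+\omega\sigma_F .$$
Adding the integral over $A$ and using (B3), we obtain $\rho(g_i)\le C_0(\Lambda_A(y_i)+\omega\sigma_F)$ almost surely.

The norm $\mathcal N$ is monotone and convex, and $\mathcal N(1,\dots,1)\le2n\sqrt{D_*}$. Jensen's inequality and Lemmas 3 and 2 therefore give
$$
\begin{aligned}
\frac1n\|\mathcal N(\boldsymbol\rho)\|_{p,A}
&\le\frac{C_0}n\big\|\mathcal N\big((|y_i-y_i'|)_{i\le n}\big)\big\|_{p,A}+2C_0\sqrt{D_*}\,\omega\sigma_F\\
&\le42\,C_0\big(\sqrt{D_*}+2\sqrt{M\wedge\ell}\big)\,t+2C_0\sqrt{D_*}\,\omega\sigma_F .
\end{aligned}
$$
Finally, (B3) implies $\sigma_Q\le\sqrt2\,C_0\sigma_F$. Combining these estimates with (9) and (10), and applying (8) to $2Z_1+4Z_2$, proves (iii).

**6.** Let $\xi$ be a centred random vector with $\sigma^2=\mathbb E|\xi|^2>0$. If $\mathbb E|\xi|^4\le n\sigma^4$, then
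$$\mathbb E\Big|\sum_i\xi_i\Big|^4\le n\,\mathbb E|\xi|^4+3n^2\sigma^4\le4n^2\sigma^4 .$$
The Paley–Zygmund inequality gives
$$\mathbb P\big(|\bar\xi|>\sigma/(2\sqrt n)\big)\ge9/64>1/10 .$$
Without a fourth moment, this probability still exceeds $1/10$ for all large $n$. Indeed, the central limit theorem applies, and Paley–Zygmund gives the bound $3/16$ for the Gaussian limit.

Apply this to $x-m$ and to $y-\mathbb Ey$, and use Lemma 1(b). For $n\ge n_0$ and all $\alpha\le1/10$,
$$\sigma_Q/\sqrt n\le2\gamma(\alpha),\qquad\sigma_F/\sqrt n\le2\gamma'(\alpha).$$
These inequalities are trivial when the variances vanish. Since $\sigma_Q\le C\sigma_F$ in case (ii), every additive term can be absorbed into $K$. This proves (iv). ∎

### F. Proof of Proposition 2

**1.** The first assertion is (2). For the second, choose graphs $f_k=[m+s_ku_k]$, with $s_k=d(f_k,\mu)>0$ and $|u_k|=1$, such that
$$e_k:=\mathcal F_Q(f_k)-\mathcal F_Q(\mu)=o(s_k^2).$$
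Since $e_k\ge s_k^2-2s_k\sigma_Q$, the sequence $s_k$ is bounded, and so $e_k\to0$. Compactness and uniqueness of the mean imply $s_k\to0$. Passing to a subsequence, we may assume that $u_k\to u$.

**2.** Let $\varphi_k=\varphi_{s_k,u_k}$. By Lemma 1(a), for almost every $g$ the maximum in (6) is attained at $w=x-m$ once $s$ is small. Thus $\varphi_k\to\langle x-m,u\rangle$ almost surely. Since $|\varphi_k|\le\rho$, the convergence also holds in $L^2(Q)$.

**3.** Fix $L>0$ and use windows of size $n_k=\lceil L^2/s_k^2\rceil$. By Lemma 1(b),
$$n_kX^2\ge n_k\big(\mathcal F_{\mathbf g}(\mu)-\mathcal F_{\mathbf g}(f_k)\big)=2n_ks_k(\bar\varphi_k-\mathbb E\varphi_k)-n_ke_k .$$
Here $n_ke_k\to0$ and $\sqrt{n_k}\,s_k\to L$. By Part 2 and the central limit theorem, the right-hand side converges in law to a centred normal variable with variance $4L^2\,\mathbb E\langle x-m,u\rangle^2>0$.

Given $B>0$ and $\beta<1/2$, choose $L$ so large that this variable exceeds $B$ with probability greater than $\beta$. Then $\sqrt{n_k}\,\gamma(\beta)\ge\sqrt B$ for all large $k$. Since $B$ is arbitrary, the proof is complete. ∎

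## Appendix C. Proofs of Section IV

### A. Proof of Lemma 5

Each coordinate of $\zeta$ is 1-Lipschitz. This gives (A3a), as already observed in [1].

Let $\Lambda(g)=\int|\zeta(g)-\zeta(f)|\,dQ(f)$. The triangle inequality gives $\mathbb E|y-y'|\le2\Lambda(g)$. For any prototype $r$, it also gives
$$\Lambda(g)\ge d(g,r)-\int d(f,r)\,dQ(f)\ge\rho(g)-\sigma_Q-2d(\mu,r).$$
Hence
$$\rho(g)\le\Lambda(g)+\big(\sigma_Q+2d(\mu,r)\big)\frac{2\Lambda(g)}{\mathbb E|y-y'|},$$
which is (B3). ∎

### B. Proof of Lemma 6

Minimising over the representative of each atom gives
$$\mathcal F_Q([z])=\sum_jw_j|v_j|^2+\min_{a\in\mathcal C}\big(|z-a|^2-|a|^2\big).$$
This identifies the means, and shows that
$$\mathcal F_Q([z])-\mathcal F_Q(\mu)=\min_{a\in\mathcal C}\big(|z-a|^2+|m|^2-|a|^2\big).$$
If $|a|=|m|$, uniqueness gives $[a]=\mu$, so the corresponding term is at least $d([z],\mu)^2$. Every other term is at least $|z-a|^2+\Delta$. Since $|a-m|\le2|m|$, Cauchy–Schwarz gives
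$$d([z],\mu)^2\le\big(|z-a|+2|m|\big)^2\le\big(|z-a|^2+\Delta\big)\big(1+4|m|^2/\Delta\big).$$
The bound on $\kappa$ follows. ∎
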